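# A Compact Model for Periodic Timetabling with Subpolynomial Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are the weak point of exact methods for the Periodic Event Scheduling Problem (PESP). Riedmüller and Lindner recently proposed a time-expanded model whose linear programming relaxation satisfies the flip-cycle inequalities of the line cycles. We replace its exponentially many cycle variables by variables for triples of events. For $n$ events and period $T$, the new model has $\mathcal O(n^3T^2)$ variables. Its relaxation is contained in theirs, satisfies the flip-cycle inequalities of all cycles, and is exact on networks without a $K_4$ minor. Our main result concerns arbitrary networks. If every activity is free or fixed, the integrality gap in terms of weighted slack is at most $2^{\mathcal O(\sqrt{\log n\log\log n})}\log T$, and a timetable within this factor can be found deterministically in time polynomial in the input size and $T$. For general bounds, the same guarantee holds if a violated activity is charged one full period.

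## 1 Introduction

Most public transport services repeat with a fixed period, and the standard model for designing their timetables is the Periodic Event Scheduling Problem of Serafini and Ukovich (1989). Heuristics find good timetables, but their quality is hard to certify: the usual linear programming (LP) relaxations give the bound zero on the weighted slack.

Riedmüller and Lindner (2025) obtain a stronger relaxation, cXPESP, with one variable for every schedule of an entire line. Their main theorem says that its solutions satisfy the cycle, change-cycle and flip-cycle inequalities of every line cycle. They also show that this fails for other cycles. Indeed, the cXPESP bound can be zero while the optimum is positive (Example 3.1).

We study a model, tXPESP, whose variables are triangles in the time expansion. It has polynomial size in $n$ and $T$ and dominates cXPESP. It also removes the restriction to line cycles, so that it lies in the split closure of PESP. These facts follow from standard arguments.

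Our main contribution is to bound the distance between this relaxation and the integer optimum. When all activities are free or fixed, the ratio of the two values is at most
$$2^{\mathcal O(\sqrt{\log n\log\log n})}\log T=n^{o(1)}\log T$$
on every network. To our knowledge, no such bound was known for a relaxation of size polynomial in $n$ and $T$, or for an algorithm with such a running time. The proof is a recursive rounding procedure that uses the same LP solution at every level and never conditions on the time of an event. This is why consistency on three events suffices.

Section 2 reviews related work, and Section 3 recalls PESP and cXPESP. Section 4 introduces tXPESP, compares it with the earlier relaxations, and states the main result, Theorem 4.5. Section 5 develops the rounding procedure in an aperiodic setting, and Section 6 applies it to timetables. Section 7 concludes.

## 2 Literature Review

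The cycle inequalities of Odijk (1994) and the change-cycle inequalities of Nachtigall (1996) are special cases of the flip-cycle inequalities of Lindner and Liebchen (2020). Lindner and Masing (2025) prove that the latter describe the split closure. This closure is exact on cactus graphs, but not on all networks of cyclomatic number two. Liebchen and Swarat (2008) give further cuts from the second Chvátal closure. The time expansion of PESP is due to Kinder (2008), and the work closest to ours is that of Riedmüller and Lindner (2025).

Consistent distributions on small sets of variables go back to Sherali and Adams (1990). Consistency on triples is common in graphical models (Sontag et al., 2008), and Lemma 4.1 is the junction tree argument from that field (Wainwright and Jordan, 2008). The proof of Theorem 4.3 uses subadditivity as in Gomory and Johnson (1972).

Our rounding deletes arcs so as to destroy all negative cycles of a digraph. Bérczi et al. (2022) study the parameterized complexity of this problem. It contains the length-bounded cut problem, whose natural LP has a polynomial integrality gap (Baier et al., 2010) and which has no constant-factor approximation under the Unique Games Conjecture (Lee, 2017). Thus it is not enough to cover each negative cycle fractionally.

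We borrow the following tools.

- Ball growing is due to Awerbuch (1985), Leighton and Rao (1999), and Garg et al. (1996).
- Scaling of negative lengths follows Goldberg (1995).
- Lemma 5.3 adapts the light and heavy balls of Bernstein et al. (2022), with overlapping parts as in Haeupler et al. (2025).
- Definition 5.1 is a directed variant of a probabilistic metric space (Schweizer and Sklar, 1983).
- The function $\varphi$ in Lemma 5.2 is modelled on the conditional value-at-risk (Rockafellar and Uryasev, 2000).
- Rounding relative to cluster centers, as in Lemma 6.1, appears in Gupta and Talwar (2006).

## 3 The Periodic Event Scheduling Problem

### 3.1 Problem Definition

An instance consists of a loopless digraph $N=(V,A)$ of *events* and *activities*, a period $T\ge2$, bounds $l,u\in\mathbb Z^A$ with $0\le u_a-l_a\le T-1$, and weights $\omega\in\mathbb Q_{\ge0}^A$. We assume $n=|V|\ge3$. We identify $[T]=\{0,\dots,T-1\}$ with $\mathbb Z/T\mathbb Z$ and write $[z]_T$ for the residue of $z$. Logarithms have base two unless indicated otherwise.

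The *slack* of $a=(v,w)$ in a *timetable* $\pi\in[T]^V$ is
$$s_a(\pi)=[\pi_w-\pi_v-l_a]_T.$$
The activity is *violated* if $s_a(\pi)>u_a-l_a$, and $\pi$ is *feasible* if it violates no activity. PESP asks for a feasible timetable minimizing $\omega^\top s(\pi)$. An activity is *free* if $u_a-l_a=T-1$ and *fixed* if $u_a=l_a$. We denote by $P_{IP}$ the convex hull of the slack vectors of feasible timetables.

The periodic tension is $l+s(\pi)$. For $l\ge0$, a multiplicative guarantee for the weighted slack therefore implies the same guarantee for the weighted tension.

### 3.2 The Path-based Model cXPESP

For cXPESP, the events are partitioned into directed *line cycles*, and all remaining activities are *transfers*. The expanded network has a node $v[t]$ for all $v\in V$ and $t\in[T]$. An activity $a=(v,w)$ yields an arc $(v[t],w[t'])$ of slack $[t'-t-l_a]_T$ whenever this number is at most $u_a-l_a$.

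The LP relaxation assigns nonnegative values to the expanded transfer arcs and to the feasible timetables of each line cycle, viewed as cycles in the expansion. It has two kinds of constraints:

- The values of the cycles of each line sum to one.
- For each transfer, each of its two events $v$, and each $t$, the arcs of that transfer at $v[t]$ have the same total value as the cycles through $v[t]$.

Averaging slacks with these values gives a vector in $\mathbb R^A$. Let $P_{LP}(\text{cXPESP})$ be the set of these vectors.

**Example 3.1.** Take two lines with three stops each that cross at their middle stop. Let $T=4$, and let all activities be free with weight one. The lower bounds are $1$ for driving, $0$ for waiting, $2$ for turning around, and $1$ for transferring.

The lower bounds on each line cycle sum to $8$, so each line has four schedules without slack. Assigning $1/4$ to each of them and to each transfer arc without slack gives an LP solution of value zero. In a timetable without slack, the two lines would pass the crossing at times $t_1,t_2$ with $t_2\equiv t_1+1$ and $t_1\equiv t_2+1$ modulo $4$. This is impossible. Hence cXPESP has no finite integrality gap, even for free activities.

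## 4 tXPESP: A Triangle-based Model

### 4.1 Model Description

For all events $r,v,w$, not necessarily distinct or adjacent, we introduce two kinds of variables. The variable $q_{vw}(t)$ indicates that $\pi_w-\pi_v\equiv t$. The variable $z_{rvw}(t,t')$ indicates that $\pi_v-\pi_r\equiv t$ and $\pi_w-\pi_v\equiv t'$. It thus selects the triangle $r[0],v[t],w[t+t']$ up to a shift in time. With the abbreviation
$$y_a=\sum_{t\in[T]}[t-l_a]_T\,q_{vw}(t)\qquad\text{for }a=(v,w)\in A,$$
the model tXPESP minimizes $\omega^\top y$ over nonnegative integer vectors $q,z$ subject to
$$\sum_{t}q_{vw}(t)=1,\qquad q_{vv}(0)=1,\tag{1}$$
$$q_{vw}(t)=0\qquad\text{if }a=(v,w)\in A\text{ and }[t-l_a]_T>u_a-l_a,\tag{2}$$
$$\sum_{t'}z_{rvw}(t,t')=q_{rv}(t),\qquad\sum_{t'}z_{rvw}(t',t)=q_{vw}(t),\qquad\sum_{t'}z_{rvw}(t',t-t')=q_{rw}(t)\tag{3}$$
for all $r,v,w\in V$ and $t\in[T]$. Let $P_{LP}(\text{tXPESP})$ be the set of vectors $y$ arising from its LP relaxation.

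Given an LP solution, let $D_{vw}$ be a random element of $[T]$ with distribution $q_{vw}$. Constraint (3) says that for each triple of events there is a coupling, that is, a joint distribution with the given marginals, in which
$$D_{rw}\equiv D_{rv}+D_{vw}\pmod T.\tag{4}$$
In particular, $D_{wv}$ is distributed as $-D_{vw}$. For $a=(v,w)$ we put $S_a=[D_{vw}-l_a]_T$, so that $0\le S_a\le u_a-l_a$ and $\mathbb E S_a=y_a$.

In an integer solution all $D_{vw}$ are constant, and (4) shows that they are the differences of the timetable $\pi_v=D_{rv}$, for any fixed $r$. Integer solutions therefore correspond to feasible timetables up to a shift.

### 4.2 Comparison of Problem Size

The number of cycle variables in cXPESP can be exponential in the length of a line. The model tXPESP has $\mathcal O(n^3T^2)$ variables and $\mathcal O(n^3T)$ constraints. Its relaxation can thus be solved in time polynomial in the input size and $T$. It does not require a line structure.

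### 4.3 Comparison of Solution Polytopes

**Lemma 4.1.** *Fix an LP solution of tXPESP, and let $A'\subseteq A$ be such that the undirected graph underlying $(V,A')$ has no $K_4$ minor. Then there is a random timetable $\pi$ such that $s_a(\pi)$ is distributed as $S_a$ for every $a\in A'$.*

*Proof.* An edge-maximal simple graph without a $K_4$ minor can be built from one edge by repeatedly joining a new vertex to both ends of an existing edge (Diestel, 2017, Proposition 7.3.1). Take such a graph on $V$ that contains the edges underlying $A'$. Draw the time difference on its first edge according to $q$. When $w$ is joined to the edge $\{r,v\}$, draw $\pi_w-\pi_v$ from $z_{rvw}$, conditioned on the first coordinate being $\pi_v-\pi_r$. By (3) and induction, the difference on every edge has the distribution prescribed by $q$. ∎

**Theorem 4.2.** *We have $P_{IP}\subseteq P_{LP}(\mathrm{tXPESP})$, with equality if $N$ has no $K_4$ minor. Whenever cXPESP is defined, $P_{LP}(\mathrm{tXPESP})\subseteq P_{LP}(\mathrm{cXPESP})$.*

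*Proof.* The first statement follows from Section 4.1 and Lemma 4.1. For the second, apply Lemma 4.1 to each line cycle and add an independent uniform shift to the timetable. Use the resulting probabilities as cycle values. The cycles through any node $v[t]$ then have total value $1/T$. Give the transfer arc $(v[t],w[t'])$ the value $q_{vw}(t'-t)/T$. The arcs of a transfer at any of its nodes also have total value $1/T$, and every activity $a$ has average slack $y_a$. ∎

### 4.4 Valid Inequalities

Let $\gamma\in\mathbb Z^A$ be a circulation, possibly with negative entries, and let $F\subseteq A$. Put $b_a=u_a$ for $a\in F$ and $b_a=l_a$ otherwise. With $\xi=[-\gamma^\top b]_T$ and $g(z)=\max\{(T-\xi)z,-\xi z\}$, the *flip-cycle inequality* of $(\gamma,F)$ reads
$$\sum_{a\in A}g\bigl(\gamma_a(l_a+y_a-b_a)\bigr)\ge\xi(T-\xi).$$

**Theorem 4.3.** *Every $y\in P_{LP}(\mathrm{tXPESP})$ satisfies the flip-cycle inequalities for all $\gamma$ and $F$.*

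*Proof.* The function $\bar g(t)=\min\{g(z):z\equiv t \pmod T\}$ is subadditive on $[T]$, and $\bar g(\xi)=\xi(T-\xi)$. Consider an oriented cycle $v_0,\dots,v_m=v_0$ with activities $a_i$ and signs $\epsilon_i$. Applying (4) to the triples $(v_0,v_{j-1},v_j)$ gives, by induction on $j$,
$$\mathbb E\,\bar g\Bigl(D_{v_0v_j}-\sum_{i\le j}\epsilon_ib_{a_i}\Bigr)\le\sum_{i\le j}\mathbb E\,g\bigl(\epsilon_i(l_{a_i}+S_{a_i}-b_{a_i})\bigr).$$
Each argument on the right has constant sign, and $g$ is linear on each half-line. We may therefore replace $S_{a_i}$ by $y_{a_i}$. For $j=m$, the left side equals $\bar g(-\sum_i\epsilon_ib_{a_i})$. Now decompose $\gamma$ into oriented cycles whose signs agree with those of $\gamma$, add their inequalities, and use the subadditivity of $\bar g$. ∎

**Remark 4.4.** By Lindner and Masing (2025, Theorem 3.1), these inequalities describe the split closure of the cycle-based formulation of PESP. Hence $P_{LP}(\text{tXPESP})$ lies in the split closure. The inclusion can be strict: the split closure is not exact on some networks of cyclomatic number two (ibid., Section 2.3), and these have no $K_4$ minor.

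### 4.5 The Integrality Gap

We state the main theorem for general penalty functions, which lets us treat slack and violated bounds together.

**Theorem 4.5.** *There is a factor*
$$\Gamma=2^{\mathcal O(\sqrt{\log n\log\log n})}\log T$$
*with the following property. Given an LP solution of tXPESP and nondecreasing functions $f_a:[T]\to\mathbb Q_{\ge0}$ with $f_a(0)=0$, one can compute a timetable $\pi$ with*
$$\sum_{a\in A}f_a(s_a(\pi))\le\Gamma\sum_{a\in A}\Bigl(\mathbb E f_a(S_a)+f_a(T-1)\,\frac{y_a}{T}\Bigr).$$
*The algorithm is deterministic and runs in time polynomial in the input size and $T$.*

The proof occupies Sections 5 and 6.

**Corollary 4.6.** *Suppose that the LP relaxation of tXPESP is feasible, and let $o_{LP}$ be its optimal value.*

1. *If every activity is free or fixed, one can compute a feasible timetable of weighted slack at most $2\Gamma o_{LP}$. In particular, the integrality gap is at most $2\Gamma$.*
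2. *For arbitrary bounds, one can compute a timetable $\pi$ with*
$$\sum_{a\text{ not violated}}\omega_as_a(\pi)+T\sum_{a\text{ violated}}\omega_a\le2\Gamma o_{LP}.$$

*Proof.* For the second statement, let $f_a(s)=\omega_as$ for $s\le u_a-l_a$ and $f_a(s)=\omega_aT$ otherwise. The term of $a$ in the sum on the right of Theorem 4.5 is then at most $2\omega_ay_a$. For the first statement, raise the weights of the fixed activities above $2\Gamma o_{LP}$. This does not change $o_{LP}$, and the timetable from the second statement cannot violate any of them. ∎

**Remark 4.7.** Some restriction on the bounds is necessary in the first statement. Feasibility of PESP is NP-complete for each fixed $T\ge3$ (Odijk, 1994). Unless P = NP, every relaxation solvable in polynomial time is therefore feasible on some infeasible instance.

## 5 Rounding Random Distances

### 5.1 Random Distances

**Definition 5.1.** A system of *random distances* on $V$ specifies, for each $(v,w)\in V^2$, the distribution of a random variable $R_{vw}$ with finitely many values in $\mathbb Q\cup\{+\infty\}$. We require that $R_{vv}=0$ and that each triple $(r,v,w)\in V^3$ admits a coupling with $R_{rw}\le R_{rv}+R_{vw}$.

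Couplings for different triples need not be related, and negative values are allowed. For all real $t,t'$ we have
$$\Pr[R_{rw}>t+t']\le\Pr[R_{rv}>t]+\Pr[R_{vw}>t'].\tag{5}$$
For $\lambda>0$, the function $g_\lambda(z)=\min\{\max\{z,0\},\lambda\}$ is nondecreasing and subadditive. Hence
$$\mathbb E\,g_\lambda(R_{rw}-t-t')\le\mathbb E\,g_\lambda(R_{rv}-t)+\mathbb E\,g_\lambda(R_{vw}-t').\tag{6}$$

Throughout this section, $H=(V,E)$ is a digraph, possibly with parallel arcs. Each arc $e=(v,w)$ has a length $\ell_e$, a cost $c_e\ge0$, and a number $x_e$ with
$$\Pr[R_{vw}>\ell_e]\le x_e.\tag{7}$$
Our aim is to destroy all negative cycles by deleting arcs of cost not much larger than $c^\top x$. We scale the costs so that $c^\top x\le n$ and define the *volume*
$$\nu(v)=1+\sum_{e\text{ incident to }v}c_ex_e,\qquad\nu(U)=\sum_{v\in U}\nu(v).$$
Then $\nu(V)\le3n$. We keep $\nu$ fixed when arcs are deleted.

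Definition 5.1 and (7) are preserved by each of the following operations:

- deleting arcs or increasing lengths;
- multiplying $\ell$ and $R$ by the same positive number;
- reversing all arcs and exchanging $R_{vw}$ with $R_{wv}$;
- *reweighting* by $\psi\in\mathbb Q^V$, which adds $\psi_v-\psi_w$ to $R_{vw}$ and to the length of each arc $(v,w)$.

Fix a power of two $k\ge8$ with $\log k=\Theta(\sqrt{\log n\log\log n})$, and put
$$J=\log k+2,\qquad K=\lceil\log 3n\rceil+1,\qquad\beta=4kK,\qquad\alpha_d=(100J^2K^2)^d.$$
Let $\alpha=\alpha_d$ for the least $d$ with $(k/4)^d>3n$. As this $d$ is $\mathcal O(\log n/\log k)$, both $\alpha$ and $\beta$ are $2^{\mathcal O(\sqrt{\log n\log\log n})}$.

### 5.2 Lengthening Walks

A *$U$-walk* is a walk whose vertices, except possibly the last, lie in $U$. The next lemma is the core of the paper.

**Lemma 5.2.** *Let $U,X,Y\subseteq V$ and $\lambda,p>0$. Suppose that all arcs with tail in $U$ have nonnegative length and that*
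$$\Pr[R_{vw}\ge\lambda]\ge p\qquad\text{for all }v\in X,\ w\in Y.$$
*Then one can delete arcs of cost at most $\alpha\nu(U)/p$ so that every remaining $U$-walk from $X$ to $Y$ has length at least $\lambda/\beta$.*

The idea is to pass to a layer that holds about a $1/k$ fraction of the volume. For a pair of vertices on opposite sides of the layer, the product of distance and probability also drops by about $k$. How this drop divides between the two factors depends on the pair, so we sort the pairs by ball growing before we recurse. The two factors $k$ then cancel in the cost. Thus $\beta$ is the same at all levels, and each level loses only a polylogarithmic factor.

*Proof.* We show by induction on $d$ that cost $\alpha_d\nu(U)/p$ suffices if $\nu(U)<(k/4)^d$. We may assume that $X$ and $Y$ are nonempty. They are disjoint because $R_{vv}=0$. For $d=0$ the set $U$ is empty and nothing has to be deleted. Let $d\ge1$, and put $\mu=\lambda/\beta$ and $h=\lambda/k$.

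*Step 1: Repeating the induction hypothesis.* Suppose that $(U',X',Y',\lambda',p')$ satisfies the assumptions of the lemma, with $\nu(U')<(k/4)^{d-1}$ and $2\mu\le\lambda'\le\lambda$. We claim that we can destroy all $U'$-walks from $X'$ to $Y'$ of length less than $\mu$ at cost at most
$$\frac{3\lambda}{\lambda'p'}\,\alpha_{d-1}\,\nu(U').\tag{8}$$

Assume that all remaining $U'$-walks from $X'$ to $Y'$ have length at least $\delta$, where $0\le\delta<\mu$. Let $\psi_v$ be the minimum of $\delta$ and the length of a shortest $U'$-walk from $X'$ to $v$. Then $\psi=0$ on $X'$ and $\psi=\delta$ on $Y'$. After reweighting by $\psi$, the arcs with tail in $U'$ still have nonnegative length. Each random distance from $X'$ to $Y'$ is now at least $\lambda'-\delta\ge\lambda'/2$ with probability at least $p'$.

The induction hypothesis therefore raises $\delta$ by $\lambda'/(2\beta)$ at cost at most $\alpha_{d-1}\nu(U')/p'$. Starting from $\delta=0$, we need at most $\lceil2\lambda/\lambda'\rceil\le3\lambda/\lambda'$ rounds. This proves (8).

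*Step 2: Choosing a layer.* Define
$$\varphi(v)=\min_{r\in X}\ \min_{t\ge0}\Bigl(t+\frac1p\,\mathbb E\,g_\lambda(R_{rv}-t)\Bigr).$$
Then $\varphi=0$ on $X$. For $r\in X$, $v\in Y$ and $0\le t\le\lambda$, we have $\mathbb E\,g_\lambda(R_{rv}-t)\ge p(\lambda-t)$, so $\varphi\ge\lambda$ on $Y$. By (6),
$$\varphi(w)-\varphi(v)\le t+\frac1p\,\mathbb E\,g_\lambda(R_{vw}-t)\qquad\text{for all }v,w\in V,\ t\ge0.\tag{9}$$
For $i=0,\dots,k-1$, let
$$U_i=\{v\in U:(i-1)h<\varphi(v)<(i+1)h\}.$$
Let $F_i$ consist of the arcs $e=(v,w)$ with $v\in U$, $\ell_e\le h/2$, $\varphi(v)\le(i-1)h$ and $\varphi(w)>ih$.

If $e=(v,w)$ lies in $m\ge1$ of the sets $F_i$, then (9) with $t=\ell_e$ and (7) give
$$mh<\varphi(w)-\varphi(v)\le h/2+\lambda x_e/p.$$
Hence $m\le2kx_e/p$, and so $\sum_ic(F_i)\le2k\nu(U)/p$. Moreover, $\sum_i\nu(U_i)\le2\nu(U)$. The average of $k\nu(U_i)+p\,c(F_i)$ is thus at most $4\nu(U)$, and we can fix $i$ with
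$$\nu(U_i)\le4\nu(U)/k,\qquad c(F_i)\le4\nu(U)/p.\tag{10}$$
Delete $F_i$, and put
$$X_i=\{v\in U_i:\varphi(v)\le ih\},\qquad Y_i=\{v\in V:\varphi(v)\ge(i+1)h\}.$$

Every remaining $U$-walk from $X$ to $Y$ of length less than $\mu$ contains a $U_i$-walk from $X_i$ to $Y_i$. To see this, take its first vertex in $Y_i$ and the last earlier vertex $v$ with $\varphi(v)\le ih$. All vertices strictly between the two lie in $U_i$. The arc leaving $v$ has length less than $\mu\le h/2$ and is not in $F_i$. Therefore $\varphi(v)>(i-1)h$, and $v\in X_i$.

*Step 3: Finding a scale for each pair.* Let $\Sigma=\{h/2,h,2h,\dots,\lambda\}$, a set of $J$ scales, and put $p_\sigma=ph/(4J\sigma)$ for $\sigma\in\Sigma$. For $r\in X_i$ and $w\in Y_i$, inequality (9) with $t=h/2$ gives
$$\frac{ph}2\le\mathbb E\,g_\lambda(R_{rw}-h/2)=\int_{h/2}^{h/2+\lambda}\Pr[R_{rw}>t]\,dt\le\sum_{\sigma\in\Sigma}\sigma\Pr[R_{rw}>\sigma].$$
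As $\sum_\sigma\sigma p_\sigma=ph/4$, it follows that
$$\Pr[R_{rw}>\sigma]>p_\sigma\quad\text{for some }\sigma\in\Sigma.\tag{11}$$

*Step 4: Growing balls.* For $r\in X_i$ and $j=0,\dots,K$, let
$$B_r(j)=\bigl\{v\in V:\Pr[R_{rv}>j\sigma/K]\le jp_\sigma/K\ \text{ for all }\sigma\in\Sigma\bigr\}.$$
These sets increase with $j$ and contain $r$. By (11), they are disjoint from $Y_i$.

Start with $W=U_i$. As long as $W$ contains some $r\in X_i$, choose $j<K$ such that the sets
$$I=W\cap B_r(j),\qquad O=W\cap B_r(j+1)$$
satisfy $\nu(O)\le2\nu(I)$. Such a $j$ exists because $\nu(r)\ge1$ and $2^K>3n$. The complement of $B_r(j+1)$ is the union of the sets
$$Y^\sigma=\bigl\{w\in V:\Pr[R_{rw}>(j+1)\sigma/K]>(j+1)p_\sigma/K\bigr\},\qquad\sigma\in\Sigma.$$
By (5), we have $\Pr[R_{vw}>\sigma/K]>p_\sigma/K$ for *all* $v\in I$ and $w\in Y^\sigma$. For each $\sigma$, apply Step 1 to $(O,I,Y^\sigma,\sigma/K,p_\sigma/K)$. This is allowed by (10) and because $\sigma/K\ge h/(2K)=2\mu$. Then remove $I$ from $W$ and continue.

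Now consider a remaining $U_i$-walk from $X_i$ to $Y_i$. Its first vertex belongs to one of the sets $I$. Take the first iteration whose set $I$ meets the walk. At that time, all vertices of the walk except the last lie in $W$. Follow the walk from a vertex of $I$ until it first leaves $B_r(j+1)$, which it must do to reach $Y_i$. This part is an $O$-walk from $I$ to some $Y^\sigma$, so its length is at least $\mu$. Together with Step 2, this proves the bound on the length.

*Step 5: The cost.* By (8), each application of Step 1 costs at most $12kJK^2\alpha_{d-1}\nu(O)/p$. The sets $I$ are disjoint, so the volumes of the sets $O$ sum to at most $2\nu(U_i)\le8\nu(U)/k$. Summing over the $J$ scales and adding $c(F_i)$ gives at most
$$(96J^2K^2\alpha_{d-1}+4)\,\nu(U)/p\le\alpha_d\,\nu(U)/p.\qquad∎$$

### 5.3 Removing Negative Cycles

Lemma 5.2 needs nonnegative lengths. We use it to improve the minimum mean length of a cycle by a small amount, and then iterate. The number of arcs of a walk $P$ is denoted by $|P|$.

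**Lemma 5.3.** *There is $Q=\alpha\beta(\log n)^{\mathcal O(1)}$ such that the following holds. If all lengths are at least $-1$, one can delete arcs of cost at most $Q\nu(V)$ so that every remaining directed cycle $C$ satisfies $\ell(C)\ge-(1-1/Q)|C|$.*

*Proof.* Put $\hat\ell=\ell+1\ge0$. Let $h$ range over the powers of two with $1/2\le h<2n$. Call $U\subseteq V$ *$h$-close* if $h\ge n$, or if $\Pr[R_{vw}>h]\le1/2$ for all $v,w\in U$. Subsets of $h$-close sets are $h$-close. For nonempty $U$, the *rank* of $(U,h)$ is
$$\lfloor\log_{8/7}\nu(U)\rfloor+\log(2h).$$
Let $j^*=\mathcal O(\log n)$ be the largest rank, and put $\varepsilon=1/j^*$. Choose an integer $L=\mathcal O(\log^2n)$ with $(1+\varepsilon)^L>3n$, and define
$$A_j=(j+1)(1+\varepsilon)^j(8L\alpha+12\alpha\beta),\qquad M_j=2+36L\beta j.$$

*Claim.* If $U$ is $h$-close and $(U,h)$ has rank at most $j$, then one can delete arcs of cost at most $A_j\nu(U)$ so that every remaining walk $P$ in the induced subgraph $H[U]$ satisfies
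$$|P|\le M_j\hat\ell(P)+2h.\tag{12}$$

The claim implies the lemma with $Q=\max\{A_{j^*},M_{j^*}\}$. Indeed, take $U=V$ and $h\ge n$. Applying (12) to arbitrarily many traversals of $C$ gives $|C|\le Q\hat\ell(C)$.

We prove the claim by induction on $j$. First let $h=1/2$, which covers the case $j=0$. If an arc $e=(v,w)$ of $H[U]$ has $\ell_e<-1/2$, then (5) gives
$$1=\Pr[R_{vv}>\ell_e+1/2]\le x_e+\Pr[R_{wv}>1/2]\le x_e+1/2.$$
Deleting all these arcs thus costs at most $2\nu(U)$. The remaining arcs have $\hat\ell_e\ge1/2$, so (12) holds. From now on, let $h\ge1$.

*Step 1: Splitting $U$ into three parts.* For $r\in U$ and $i=0,\dots,L$, define the out-balls
$$B_r^+(i)=\bigl\{v\in U:\Pr[R_{rv}>ih/(4L)]\le i/(4L)\bigr\},$$
and define the in-balls $B_r^-(i)$ in the same way with $R_{vr}$. Call $B_r^\pm(L)$ *light* if its volume is at most $\nu(U)/2$. Put $\mu=h/(4L\beta)$.

Start with $W=U$. Repeat the following as long as $\nu(W)>\frac78\nu(U)$ and some $r\in W$ has a light ball $B_r^\pm(L)$. Choose $i<L$ such that
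$$I=W\cap B_r^\pm(i),\qquad O=W\cap B_r^\pm(i+1)$$
satisfy $\nu(O)\le(1+\varepsilon)\nu(I)$. This is possible by the choice of $L$.

For an out-ball, (5) gives $\Pr[R_{vw}>h/(4L)]>1/(4L)$ for all $v\in I$ and $w\in U\setminus B_r^+(i+1)$. Apply Lemma 5.2 with the lengths $\hat\ell$. At cost at most $4L\alpha\nu(O)$, it ensures that every remaining $O$-walk from $I$ to $U\setminus B_r^+(i+1)$ has $\hat\ell$-length at least $\mu$. For an in-ball, do the same in the reversed graph. Then remove $I$ from $W$.

The loop costs at most $8L\alpha\nu(U)$ in total. When it ends, let $U^+$ and $U^-$ be the unions of the sets $O$ that came from out-balls and in-balls, respectively. Then
$$\nu(U^-)+\nu(W)+\nu(U^+)\le(1+\varepsilon)\nu(U).$$
Before the last iteration, the removed volume was less than $\nu(U)/8$, and the last ball was light. Hence $\nu(U^\pm)\le\frac14\nu(U)+\frac12\nu(U)$.

For the set $W$, either $\nu(W)\le\frac78\nu(U)$, or no vertex of $W$ has a light ball. In the second case, $B_v^+(L)$ and $B_w^-(L)$ intersect for all $v,w\in W$, so $W$ is $(h/2)$-close by (5).

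Each nonempty part therefore has rank at most $j-1$, with parameter $h$ or $h/2$. Apply the induction hypothesis to the three parts, at total cost at most $(1+\varepsilon)A_{j-1}\nu(U)$.

*Step 2: Combining the parts.* Let $P$ be a remaining walk in $H[U]$ with $\hat\ell(P)<\mu$. We show that its vertex sequence consists of three consecutive, possibly empty blocks that lie in $U^-$, $W$ and $U^+$.

Follow the loop of Step 1 and maintain a middle block inside the current set $W$. Initially this block is all of $P$. Suppose it meets the set $I$ of an out-ball. From its first vertex in $I$ onwards, it stays in $O$, because $\hat\ell(P)<\mu$. Move this suffix to the last block. For an in-ball, move the prefix that ends at the last vertex in $I$ to the first block. In both cases the new middle block avoids $I$, as required.

The induction hypothesis for the three blocks gives
$$|P|\le M_{j-1}\hat\ell(P)+6h+2\le M_{j-1}\hat\ell(P)+8h.$$
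An arbitrary remaining walk $P$ in $H[U]$ can be cut greedily as $P_0e_1P_1\cdots e_mP_m$, where each $P_i$ has $\hat\ell$-length less than $\mu$ and each $P_{i-1}e_i$ has $\hat\ell$-length at least $\mu$. Then $m\le\hat\ell(P)/\mu$, and
$$|P|\le M_{j-1}\hat\ell(P)+9hm+8h\le M_j\hat\ell(P)+8h.\tag{13}$$

*Step 3: Reducing $8h$ to $2h$.* We work in $H[U]$ with the lengths $\ell'=M_j\hat\ell-1\ge\ell$. By (13), there is no negative cycle for $\ell'$. Let $-\Delta$ be the minimum $\ell'$-length of a walk, where walks without arcs are allowed. Then $\Delta\le8h$ by (13). Also $\Delta<n$, since the minimum is attained by a path and $\ell'\ge-1$. Inequality (12) says that $\Delta\le2h$.

Suppose that $\Delta>2h$. Then $h<n$, so $\Pr[R_{wv}\le h]\ge1/2$ for all $v,w\in U$. The coupling with $0=R_{vv}\le R_{vw}+R_{wv}$ yields $\Pr[R_{vw}\ge-h]\ge1/2$.

For $v\in U$, let $\psi_v\in[-\Delta,0]$ be the minimum $\ell'$-length of a walk ending at $v$, and let $\psi=0$ outside $U$. Put
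$$X=\{v\in U:\psi_v\ge-\Delta/8\},\qquad Y=\{v\in U:\psi_v\le-7\Delta/8\}.$$
Reweighting by $\psi$ makes all lengths in $H[U]$ nonnegative. Each random distance from $X$ to $Y$ becomes at least $-h+3\Delta/4\ge\Delta/4$ with probability at least $1/2$. By Lemma 5.2, at cost at most $2\alpha\nu(U)$, every remaining walk from $X$ to $Y$ has reweighted length at least $\Delta/(4\beta)$.

The $\ell'$-length of a walk from $v$ to $w$ is its reweighted length plus $\psi_w-\psi_v$. This is at least $-\Delta+\Delta/(4\beta)$ if $(v,w)\in X\times Y$, and at least $-7\Delta/8$ otherwise. So the new value of $\Delta$ is at most $(1-1/(4\beta))\Delta$. After at most $6\beta$ such rounds we have $\Delta\le2h$, at cost at most $12\alpha\beta\nu(U)$.

The three steps together cost at most $\bigl(8L\alpha+(1+\varepsilon)A_{j-1}+12\alpha\beta\bigr)\nu(U)\le A_j\nu(U)$. ∎

**Theorem 5.4.** *Suppose that (7) holds and that all lengths are integers of value at least $-\Lambda$, where $\Lambda\ge2$. For any costs $c\ge0$, one can compute in polynomial time a set $F\subseteq E$ and a vector $\psi\in\mathbb Z^V$ such that*
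$$\psi_w-\psi_v\le\ell_e\quad\text{for all }e=(v,w)\in E\setminus F$$
*and $c(F)\le2^{\mathcal O(\sqrt{\log n\log\log n})}\log\Lambda\cdot c^\top x$.*

*Proof.* Suppose that every remaining cycle has mean length at least $-\tau$. Initially this holds for $\tau=\Lambda$. The lengths $\ell+\tau$ have no negative cycle, so reweighting by their shortest path distances makes all lengths $\ell_e$ at least $-\tau$. Divide by $\tau$ and apply Lemma 5.3. As reweighting does not change cycle lengths, we may now replace $\tau$ by $(1-1/Q)\tau$.

After $\mathcal O(Q\log(n\Lambda))$ rounds, $\tau<1/n$. Each remaining simple cycle then has original length greater than $-1$, and hence at least $0$. Shortest path distances provide $\psi$.

The total cost is $\mathc O(Q^2\log(n\Lambda))\cdot n$ under the normalization $c^\top x\le n$. If $c^\top x>0$, scale the costs to $c^\top x=n$ to obtain the stated bound. If $c^\top x=0$, scale them so that each positive cost exceeds this total. Then $c(F)=0$.

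It remains to bound the running time. In Lemma 5.2, the recursive calls made directly by a call on $U$ have total volume at most $J\cdot4kK\cdot8\nu(U)/k=32JK\nu(U)$. Each has volume at least one, so there are $\mathcal O(\alpha n)$ calls in all. In Lemma 5.3, each of the $\mathcal O(\log n)$ recursion levels has total volume $\mathcal O(n)$. Apart from the recursion, a call computes polynomially many shortest paths, probabilities, and minima of piecewise linear functions of one variable. All lengths and thresholds arise from polynomially many additions and multiplications by rational numbers of polynomial encoding length. Their encoding lengths thus remain polynomial. ∎

## 6 From Random Distances to Periodic Timetables

We now lift the differences $D_{vw}$ from $\mathbb Z/T\mathbb Z$ to random distances. This requires a real-valued reference timetable. Write $|z|_T$ for the distance from $z\in\mathbb R$ to $T\mathbb Z$.

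### 6.1 A Reference Timetable

We use region growing in its standard form (Leighton and Rao, 1999; Garg et al., 1996). Let an undirected graph on $n$ vertices have edge lengths $y\ge0$ and edge weights $C\ge0$, and let $\delta>0$. Then one can partition its vertices in polynomial time so that each part lies within distance $\delta$ of one of its vertices, its *center*, and the edges between different parts have total weight $\mathcal O(\log n)\,C^\top y/\delta$.

**Lemma 6.1.** *Given an LP solution of tXPESP and $C\in\mathbb Q^A_{\ge0}$, one can compute a rational vector $\theta\in[0,T)^V$ such that the residuals $\rho_a=|\theta_w-\theta_v-l_a|_T$, for $a=(v,w)$, satisfy*
$$C^\top\rho\le\mathcal O(\log n)\,C^\top y.$$

*Proof.* Suppose first that $C^\top y=0$. Propagate the lower bounds along a spanning forest of the activities with $y_a=0$. By (4), we have $D_{vw}\equiv\theta_w-\theta_v$ with probability one whenever $v$ and $w$ lie in the same tree. Hence $\rho_a=0$ whenever $y_a=0$.

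Otherwise, apply region growing with $\delta=T/16$. Since $\rho_a\le T/2$ always holds, the activities between different parts contribute $\mathcal O(\log n)\,C^\top y$.

Consider a part with center $r$. Put $\zeta^z=\exp(2\pi\mathrm iz/T)$, where $\pi$ denotes the circle constant in this proof only, and let $m_v=\mathbb E\,\zeta^{D_{rv}}$. For every activity $a=(v,w)$, the coupling (4) gives
$$|m_w-\zeta^{l_a}m_v|\le\mathbb E\,|\zeta^{S_a}-1|\le2\pi y_a/T.$$
In particular, $|m_v|$ and $|m_w|$ differ by at most $2\pi y_a/T$. As $m_r=1$, we have $|m_v|\ge1-\pi/8>1/2$ throughout the part. Define $\theta_v$ there by $m_v=|m_v|\zeta^{\theta_v}$.

If $a=(v,w)$ lies inside the part, then $m_w$ and $\zeta^{l_a}m_v$ have modulus at least $1/2$ and enclose the angle $2\pi\rho_a/T$. Their distance is therefore at least $\sin(\pi\rho_a/T)\ge2\rho_a/T$. This shows that $\rho_a\le\pi y_a$. Since $C^\top y>0$, it suffices to compute $\theta$ to polynomially many bits. ∎

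The vector $\theta$ need not be a good timetable itself. An activity that falls just short of its lower bound has a small residual, but a slack of almost $T$. Theorem 5.4 repairs this.

### 6.2 Proof of Theorem 4.5

Put $C_a=f_a(T-1)$, and take $\theta$ and $\rho$ from Lemma 6.1.

*The random distances.* To define $R_{vw}$, draw $D_{vw}$ and let
$$\kappa_{vw}=\min\bigl\{1,\ 4\,|D_{vw}-\theta_w+\theta_v|_T/T\bigr\}.$$
With conditional probability $\kappa_{vw}$, set $R_{vw}=+\infty$. Otherwise $\kappa_{vw}<1$, and we let $R_{vw}$ be the unique integer that is congruent to $D_{vw}$ and at distance less than $T/4$ from $\theta_w-\theta_v$. Clearly $R_{vv}=0$.

For a triple $(r,v,w)$, draw the three differences according to (4). Then $\kappa_{rw}\le\kappa_{rv}+\kappa_{vw}$. We can therefore couple the three coin tosses so that $R_{rw}$ is finite whenever $R_{rv}$ and $R_{vw}$ are both finite. In that case, $R_{rv}+R_{vw}$ and $R_{rw}$ are congruent modulo $T$, and both are at distance less than $T/2$ from $\theta_w-\theta_r$. Hence they are equal. This verifies Definition 5.1.

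*The digraph.* For $a=(v,w)$, choose an integer $b_a\equiv l_a$ with $|b_a-\theta_w+\theta_v|=\rho_a$. The integer $b_a+S_a$ is congruent to $D_{vw}$ and lies within $\rho_a+S_a$ of $\theta_w-\theta_v$. Consequently,
$$\Pr[R_{vw}\ne b_a+S_a]\le\mathbb E\min\{1,\,4(\rho_a+S_a)/T\}\le\eta_a:=4(\rho_a+y_a)/T.$$
Since $D_{wv}$ is distributed as $-D_{vw}$ and $S_a\ge0$, the same argument gives $\Pr[R_{wv}>-b_a]\le\eta_a$.

Let $H$ contain the following arcs for each activity $a=(v,w)$:

| arc $e$ | length $\ell_e$ | cost $c_e$ | $x_e$ |
|---|---|---|---|
| $(w,v)$ | $-b_a$ | $C_a$ | $\eta_a$ |
| $(v,w)$, for $j=0,\dots,T-2$ | $b_a+j$ | $f_a(j+1)-f_a(j)$ | $\eta_a+\Pr[S_a>j]$ |

Then (7) holds, and all lengths are integers of value at least $-2T$. By Lemma 6.1,
$$c^\top x=\sum_a\bigl(\mathbb Ef_a(S_a)+2C_a\eta_a\bigr)\le\mathcal O(\log n)\sum_a\Bigl(\mathbb Ef_a(S_a)+C_a\frac{y_a}T\Bigr).\tag{14}$$

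*The timetable.* Take $F$ and $\psi$ from Theorem 5.4 with $\Lambda=2T$, and set $\pi_v=[\psi_v]_T$. We show that $f_a(s_a(\pi))$ is at most the cost of those arcs of $a=(v,w)$ that lie in $F$.

This is clear if the arc $(w,v)$ lies in $F$. Otherwise $\sigma=\psi_w-\psi_v-b_a$ is nonnegative, and $s_a(\pi)=[\sigma]_T\le\min\{\sigma,T-1\}$. All arcs with $j<\sigma$ must lie in $F$, and their costs sum to
$$f_a(\min\{\sigma,T-1\})\ge f_a(s_a(\pi)).$$
Thus $\sum_af_a(s_a(\pi))\le c(F)$. Theorem 5.4 and (14) complete the proof. ∎

## 7 Conclusions

Triangles in the time expansion give a relaxation of PESP whose size is polynomial in $n$ and $T$ and which dominates both cXPESP and the split closure. For free and fixed activities, its integrality gap is $n^{o(1)}\log T$ on every network, and the proof yields an approximation algorithm with the same factor. For other bounds, the guarantee covers the weighted slack together with a penalty of one period per violated activity.

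These results are theoretical. The constants in the rounding are large, and we have not tested the model computationally. A practical implementation would have to generate pairs and triangles only as needed. We also do not know whether the bound in Theorem 4.5 is tight, or whether the integrality gap of tXPESP is in fact polylogarithmic.
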